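# Limits of Neurons as Detectors of Coherent Sets in a Noisy Dead-Leaves Stimulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pughe-Sanford et al. model a sensory neuron as a detector of coherent sets that reports the sign of a temporal filter learned by past–future canonical correlation analysis (CCA). We ask how far this detector can be improved on a version of their dead-leaves stimulus: independent Gaussian plateaus separated by Poisson edges, observed in white noise of intensity $\varepsilon\to0$. The leakage between adjacent past and future windows is of order $\varepsilon^{1/4}$ for the CCA neuron, $\varepsilon^{1/3}$ for the sign of the best filter, and $\varepsilon^{1/2}$ for the best detector of any kind. We find all three constants. If $k$ filters feed a fixed number (at least $2k-1$) of threshold units, followed by arbitrary instantaneous logic, the optimal exponent is $(2^k-1)/(2^{k+1}-1)$. No instantaneous readout of $k$ linear filters has an exponent above $(1-3^{-k})/2$, and this value is attained when the readout is told the edge times. Thus such readouts need $\Theta(\log\log(1/\varepsilon))$ filters to come within a constant factor of the optimum, and that many suffice. Finally, a filter that is order-optimal for the Ornstein–Uhlenbeck stimulus with the same covariance cannot improve on the exponent $1/4$.

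---

A pair of coherent sets is a region of stimulus space together with the region into which the dynamics is likely to carry it. Pughe-Sanford et al. [1] propose that sensory neurons signal membership in such sets. Their neuron projects its recent input onto a temporal filter and reports the sign. They derive this form for Ornstein–Uhlenbeck (OU) processes, whose subdominant Koopman singular function is linear in the stable case. They then apply the same form, with a filter learned by CCA, to the plateaus and edges produced by scanning a dead-leaves image.

For stationary Gaussian stimuli, Borell's theorem [3] explains why half-spaces are the right sets. It does not apply to dead leaves, where two losses are possible. CCA may select the wrong filter, and any small collection of filters may discard information that a detector needs.

We quantify both losses for Gaussian plateaus with sharp Poisson edges and weak white noise. Each costs a power of the noise intensity. A better filter raises the leakage exponent from $1/4$ to $1/3$. Threshold circuits with $k=1,2,3,\dots$ filters reach exactly $1/3,\ 3/7,\ 7/15,\dots$, approaching the unrestricted value $1/2$.

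Our main lower bound allows arbitrary filters and an arbitrary function of their current outputs. It caps the exponent at $1/3,\ 4/9,\ 13/27,\dots$. The proof finds a nested sequence of edges, each of which removes one dimension from the filter bank, and shows that such sequences occur often enough.

Section 1 describes earlier work, and Section 2 defines the stimulus and the objective. Sections 3 and 4 give the results for one filter and for several. Section 5 interprets them for neurons. All proofs are in the Supplement.

## 1 Related Work

We use the coherence objective of Froyland [2], as adopted in [1]. The framework of [1] has since been extended to layered networks [4], to saddles conditioned on non-escape [5], and to local predictive directions learned from dead-leaves inputs [6]. We know of no earlier sharp leakage bounds for these detectors on a dead-leaves stimulus.

Bayesian estimation of noisy step functions is classical [7, 8], as is the inferiority of linear estimators for signals with jumps [9]. The closest work on few time scales is by Wilson, Nassar and Gold [10] and by Lu and Hazan [11]. The former approximate Bayesian change-point inference with a few exponential filters. The latter obtain nearly optimal adaptive regret with doubly logarithmically many experts, and prove a limitation of their look-back recursion. Both study a prescribed architecture. Our lower bound holds for all filters and all readouts. This requires a separate argument, because a few linear measurements can locate edges and cancel their effect [14].

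Several tools are borrowed. The doubly exponential grid and its exponent recursion occur in batched bandits [12]. Our window selection rule is Lepski's [13]. The exact constants use the rotation argument of Kindler and O'Donnell [15] and the Cauchy–Schwarz argument of Modica and Mortola [16].

## 2 Coherent sets of a noisy dead-leaves stimulus

Edges form a Poisson process of rate one on $\mathbb R$. Between edges the stimulus $S(t)$ is constant, with independent $N(0,1)$ levels. Its covariance is $e^{-|t|}$. A neuron receives
$$I(t)=S(t)+\sqrt\varepsilon\,\xi(t),$$
where $\xi$ is independent standard white noise. A *filter* is a nonzero $h\in L^1\cap L^2(0,\infty)$, and $\|h\|$ is its $L^2$ norm. The past and future projections are
$$Y(h)=\int_0^\infty h(t)I(-t)\,dt,\qquad \tilde Y(h)=\int_0^\infty h(t)I(t)\,dt .$$
They correspond to two adjacent, non-overlapping lag vectors of unlimited length. A tilde always marks the future counterpart of a past quantity.

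Let $\mathcal A$ be an event determined by the past and $\mathcal B$ an event determined by the future, with $\mathbb P[\mathcal A]=\mathbb P[\mathcal B]=p\in(0,1)$. Their *leakage* is the amount by which the objective of [1, Eq. (4)] falls short of its ideal value:
$$\delta(\mathcal A,\mathcal B)=2-\mathbb P[\mathcal B\mid\mathcal A]-\mathbb P[\mathcal B^c\mid\mathcal A^c]=\frac{\mathbb P[\mathcal A\triangle\mathcal B]}{2p(1-p)}.\tag{1}$$
Infima of $\delta$ range over all values of $p$ that the detector class permits.

Write $\mu=S(0)$ for the current level and $\omega=(t_1<t_2<\cdots)$ for the ages of the past edges. Past and future are independent given $\mu$. With $H(t)=\int_0^t h$,
$$Y(h)=\mu H(t_1)+\sum_{j\ge1}\mu_j\big(H(t_{j+1})-H(t_j)\big)+\sqrt\varepsilon\,\|h\|Z,$$
where $\mu,\mu_1,\mu_2,\dots,Z$ are independent standard Gaussians, independent of $\omega$. Given $\omega$, the filter therefore measures $\mu$ with standard error $s_h$, where
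$$s_h^2=\frac{\varepsilon\|h\|^2+\sum_{j\ge1}\big(H(t_{j+1})-H(t_j)\big)^2}{H(t_1)^2}\in(0,\infty].\tag{2}$$

Throughout, $c$ and $C$ denote positive absolute constants.

## 3 Leakage of a single neuron

A *sign detector* has $\mathcal A=\{Y(h)>0\}$ and $\mathcal B=\{\tilde Y(\tilde h)>0\}$. Let $\delta_{\rm CCA}$ be its leakage when $(h,\tilde h)$ is the leading canonical pair. Let $\delta_{\rm sign}$ be the infimum over all sign detectors, and $\delta_\infty$ the infimum over all events determined by the past and future inputs. Define
$$\vartheta(y)=\arctan\frac{|1-y|}{|y|},\qquad \gamma=\int_0^1\sqrt{\vartheta(y)}\,dy\approx0.82 .$$

**Theorem 1.** *For the stimulus of Section 2, as $\varepsilon\to0$,*
$$\delta_{\rm CCA}\sim\frac2\pi(2\varepsilon)^{1/4},\qquad \delta_{\rm sign}\sim\frac6\pi(\gamma^2\varepsilon)^{1/3},\qquad \delta_\infty\sim\sqrt{\pi\varepsilon}.$$
*The CCA filter is $e^{-\kappa t}$ with $\kappa=\sqrt{1+2/\varepsilon}$. The middle asymptotic is attained by $h(t)=\tilde h(t)=F'(t/\varepsilon^{1/3})$, where*
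$$F(0)=0,\qquad F'=2\gamma^{1/3}\sqrt{\vartheta(F)}\tag{3}$$
*until $F$ reaches $1$, and $F=1$ afterwards.*

The proof is in the Supplement, Section S2. Informally, a filter of duration $T$ contains an edge with probability about $T$, and otherwise errs by about $\sqrt{\varepsilon/T}$. CCA minimizes the squared error $T+\varepsilon/T$, whereas leakage behaves like $T+\sqrt{\varepsilon/T}$. CCA therefore integrates too briefly.

The loss is shared by other rules based on covariances. Let $\delta(h)$ be the infimum of (1) when $\mathcal A$ is any function of $Y(h)$ and $\mathcal B$ is arbitrary. Define $\delta^{\rm OU}(h)$ in the same way, with $S$ replaced by the OU process of covariance $e^{-|t|}$.

**Theorem 2.** *For $0<\varepsilon\le1$ and every filter $h$,*
$$\delta^{\rm OU}(h)\ge c\,\varepsilon^{1/4},\qquad \delta(h)\,\delta^{\rm OU}(h)\ge c\sqrt\varepsilon .$$
*The CCA filter satisfies $\delta^{\rm OU}(h)\le C\varepsilon^{1/4}$.*

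A rule that sees only the input covariance selects the same filter for both stimuli. If that filter is within a constant factor of the best one for the OU stimulus, its dead-leaves leakage is at least of order $\varepsilon^{1/4}$ (see the Supplement, Section S3).

## 4 Coherent sets from several temporal filters

We consider three classes, with the same restriction on the past and future detectors.

* $\delta^{\rm thr}_{k,M}$ is the infimum of (1) over Boolean functions of at most $M$ units $\mathbf 1\{Y(h)>\theta\}$. The thresholds are arbitrary, and at most $k$ distinct filters occur.
* $\delta_k$ is the infimum over measurable functions of $Y(h_1),\dots,Y(h_k)$, for any $k$ filters. This includes networks of any size whose later layers have no temporal memory.
* $\delta_k^{\rm edge}$ is the infimum when the readout also knows the edge times on its own side of the present. The filters remain fixed in advance.

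Put
$$\alpha_k=\frac{2^k-1}{2^{k+1}-1},\qquad \beta_k=\frac{1-3^{-k}}2 .$$

**Theorem 3.** *There is an absolute $\varepsilon_0>0$ such that, for the stimulus of Section 2 and all $\varepsilon\le\varepsilon_0$, $k\ge1$ and $M\ge2k-1$,*
$$\frac cM\,\varepsilon^{\alpha_k}\le\delta^{\rm thr}_{k,M}\le C\varepsilon^{\alpha_k}\sqrt{\log(1/\varepsilon)},\tag{4}$$
$$c\,\varepsilon^{\beta_k}\le\delta_k^{\rm edge}\le\delta_k\le C\varepsilon^{\alpha_k},\tag{5}$$
$$\delta_k^{\rm edge}\le C_k\,\varepsilon^{\beta_k},\tag{6}$$
*where $C_k$ depends only on $k$. Both lower bounds hold even if $\mathcal B$ is an arbitrary future event.*

The proof is in the Supplement, Sections S4–S6. Since $\alpha_1=\beta_1=1/3$, no output nonlinearity improves the order achieved by the best sign detector.

Because $c$ and $C$ do not depend on $k$, Theorems 1 and 3 also give the number of filters required. For any fixed $\Lambda$, the inequality $\delta_k\le\Lambda\delta_\infty$ forces $\varepsilon^{-3^{-k}/2}=O(1)$, and hence
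$$k\ge\log_3\log(1/\varepsilon)-O(1).$$
Conversely, $k=\lceil\log_2\log(1/\varepsilon)\rceil$ gives $\delta_k\le C\delta_\infty$.

## 5 A leakage perspective on neurophysiology

The following are interpretations within the model. We have not tested them on recordings.

**Temporal receptive fields.** The filter (3) decreases to zero at a finite lag, and its duration scales as $\varepsilon^{1/3}$. The CCA filter is exponential, with duration of order $\varepsilon^{1/2}$. Measuring integration time as a function of input noise could therefore distinguish optimizing coherence from optimizing correlation.

**ON and OFF pairs.** The circuit behind (4) has an ON unit and an OFF unit for each filter except the slowest. These units fire only when the input clearly exceeds the noise, and the fastest active unit decides. The slowest filter has threshold zero and decides when all other units are silent.

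**Timing signals.** An animal may know when its own saccades create edges. Equations (5) and (6) give the exact exponent when all edge times are known. Even then, no fixed number of filters reaches the order $\sqrt\varepsilon$.

## 6 Discussion

On this stimulus, the detector of [1] can be improved from leakage of order $\varepsilon^{1/4}$ to order $\varepsilon^{1/2}$, and no further. Changing the filter gives part of the gain. For instantaneous readouts, the remainder requires a number of filters that diverges, although very slowly. The first gain appears only at low noise: the first two leading terms in Theorem 1 cross near $\varepsilon=10^{-4}$, where the third is already about four times smaller.

**Open issues:**

*(i) Arbitrary readouts with unknown edges.* For $k\ge2$ we have not determined the exponent of $\delta_k$. Equation (5) places it between $\alpha_k$ and $\beta_k$.

*(ii) Memory after the nonlinearity.* Recurrent circuits, and layers that filter rectified outputs over time, use more than $k$ projections. Theorem 3 does not bound them in terms of their number of neurons.

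*(iii) Smooth edges.* The simulation in [1] uses smoothed edges and finds a second, derivative-like canonical filter. Our sharp-edge model has only one nonzero canonical correlation. Smooth edges and heavy-tailed plateau lengths may change the exponents.

---

# Supplement

## S1 Two tools for bounding leakage

We use four standard Gaussian facts.

* **(G1)** Centered jointly Gaussian variables with correlation $\cos\Theta$, $\Theta\in[0,\pi]$, have opposite signs with probability $\Theta/\pi$. In particular, $\mu$ and $\mu+sZ$ have opposite signs with probability at most $s\wedge1$.
* **(G2)** Shifting a standard Gaussian vector by $v$ changes the probability of any event by at most $|v|/\sqrt{2\pi}$.
* **(G3)** For Lipschitz $\psi$, $\ \mathbb E|\psi(\mu)-\mathbb E\psi(\mu)|\le\sqrt{\pi/2}\,\mathbb E|\psi'(\mu)|$ [17].
* **(G4)** For a standard Gaussian pair with correlation $r$, $\ |\mathrm{Cov}(f(X_1),f(X_2))|\le|r|\,\mathrm{Var}f(X_1)$ [18].

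### S1.1 Limited resolution forces leakage

**Lemma 1.** *Allow $\mathcal A$ and $\mathcal B$ to depend also on $\omega$ and $\tilde\omega$, respectively. Suppose that $x\mapsto\mathbb P[\mathcal A\mid\mu=x,\omega]$ is $K(\omega)$-Lipschitz, where $K=\infty$ is allowed. Then*
$$\delta(\mathcal A,\mathcal B)\ge\frac1{16}\,\mathbb E\frac1{1+K}.$$

*Proof.* Fix $\omega$ with $K<\infty$, and take expectations over $\mu$. Put $a=\mathbb P[\mathcal A\mid\mu,\omega]$, $b=\mathbb P[\mathcal B\mid\mu]$ and $\bar a=\mathbb Ea$. By conditional independence,
$$\ell:=\mathbb P[\mathcal A\triangle\mathcal B\mid\omega]=\mathbb E[a(1-b)+b(1-a)].$$
Hence $\ell\ge q:=\mathbb E[a(1-a)]$ and $\ell\ge|\bar a-p|$.

The function $\psi=3a^2-2a^3$ takes values in $[0,1]$. It satisfies $|\psi-a|\le a(1-a)$ and $|\psi'|\le6Ka(1-a)$. By (G3),
$$\mathrm{Var}\,a\le\mathbb E(a-\mathbb E\psi)^2\le\mathbb E|a-\mathbb E\psi|\le q+8Kq .$$
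Since $\bar a(1-\bar a)=q+\mathrm{Var}\,a$,
$$p(1-p)\le|\bar a-p|+\bar a(1-\bar a)\le(3+8K)\ell .$$
Divide by $3+8K$, average over $\omega$, and use (1). ∎

The proof also applies to the OU stimulus, with no conditioning on $\omega$, because that process is Markov with standard Gaussian marginals.

### S1.2 Selecting a window

Given $0<T_1<\dots<T_k$, let $\bar Y_j$ be the mean input over the last $T_j$ time units. Its white-noise part has standard deviation $\sigma_j=\sqrt{\varepsilon/T_j}$. Put $L=\sqrt{2\log(1/\varepsilon)}$. Let $\mathcal G$ be the event that, for every $j$, this noise part is at most $L\sigma_j$ in absolute value. Then $\mathbb P[\mathcal G^c]\le2k\varepsilon$.

Let $j_*$ be the largest $j$ with $T_j\le t_1$, or $0$ if there is none. Let $\hat\jmath$ be the largest $j$ such that $|\bar Y_m-\bar Y_i|\le2L\sigma_i$ for all $i<m\le j$. The index $\hat\jmath$ depends only on the $k$ means.

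**Lemma 2.**
$$\mathbb P\big[j_*\ge1,\ \mathrm{sign}\,\bar Y_{\hat\jmath}\ne\mathrm{sign}\,\bar Y_{j_*}\big]\le2k\varepsilon+12(1+\sqrt{T_k})\sum_{j<k}T_{j+1}(L\sigma_j)^{3/2}.$$

*Proof.* On $\mathcal G$ we have $\hat\jmath\ge j_*$. Suppose that $j_*=j\ge1$ and that the signs differ, so $\hat\jmath>j$. Write $\lambda=L\sigma_j$ and $T=T_{j+1}$. The definition of $\hat\jmath$ gives $|\bar Y_j|\le2\lambda$. Consequently $|\mu|\le3\lambda$ and $|\bar Y_{j+1}|\le4\lambda$. Also $t_1<T$.

The level $\mu_1$ enters $\bar Y_{j+1}$ with weight $w=(\min(t_2,T)-t_1)/T$. Given $\omega$ and $\mu$, the variable $\bar Y_{j+1}$ is therefore Gaussian with standard deviation at least $w$. Given $\omega$, the bounds on $|\mu|$ and $|\bar Y_{j+1}|$ hold together with probability at most
$$3\lambda\min(1,4\lambda/w)\le6\lambda^{3/2}w^{-1/2}.$$
Finally, $t_2-t_1$ is exponential and independent of $t_1$, so
$$\mathbb E[w^{-1/2};\,t_1<T]\le\int_0^T\sqrt{\frac T{T-t}}\,dt+T^{3/2}\,\mathbb E(t_2-t_1)^{-1/2}=2T+\sqrt\pi\,T^{3/2}.$$
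Sum over $j$. ∎

Every detector constructed below is an odd function of the input and is used in mirror image on the future. Thus $p=1/2$, and
$$\delta=2\,\mathbb P[\mathcal A\triangle\mathcal B]\le4\,\mathbb P[\text{output}\ne\mathrm{sign}\,\mu].\tag{S1}$$

## S2 Exact asymptotics: proof of Theorem 1

Given $\omega$ and $\tilde\omega$, the pair $Y(h),\tilde Y(\tilde h)$ is centered Gaussian. Write $s=s_h$ and $\varphi=\arctan s$, and define $\tilde s,\tilde\varphi$ likewise. The correlation is $\pm\cos\Theta$, where $\Theta\in[0,\pi/2]$ and
$$\cos\Theta=\cos\varphi\cos\tilde\varphi,\qquad \tan^2\Theta=s^2+\tilde s^2+s^2\tilde s^2 .\tag{S2}$$
In particular, $\max(\varphi,\tilde\varphi)\le\Theta\le\varphi+\tilde\varphi$. By (G1), a sign detector satisfies
$$\delta\ge\tfrac2\pi\,\mathbb E\Theta,\quad\text{with equality if }H,\tilde H>0\text{ on }(0,\infty).\tag{S3}$$

### S2.1 The CCA neuron

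Put $m(h)=\int_0^\infty h(t)e^{-t}dt$, and let $\mathcal R$ be the operator on $L^2(0,\infty)$ with kernel $e^{-|t-u|}$. Then
$$\mathrm{Cov}(Y(h),\tilde Y(\tilde h))=m(h)m(\tilde h),\qquad \mathrm{Var}\,Y(h)=\langle h,(\mathcal R+\varepsilon)h\rangle .$$
There is thus one nonzero canonical correlation, and both canonical filters solve $(\mathcal R+\varepsilon)h\propto e^{-t}$. Direct integration gives
$$\mathcal Re^{-\kappa t}=\frac{e^{-t}}{\kappa-1}-\frac{2e^{-\kappa t}}{\kappa^2-1}.$$
The solution is therefore $h=\kappa e^{-\kappa t}$ with $\kappa^2=1+2/\varepsilon$. The canonical correlation is $(\kappa-1)/(\kappa+1)$.

For this filter, $\varepsilon\|h\|^2=\varepsilon\kappa/2$ and $H(t_1)=1-e^{-\kappa t_1}$. The sum in (2) is at most $e^{-2\kappa t_1}$. On the event $t_1,\tilde t_1\ge\varepsilon^{1/3}$ we get $s^2\sim\tilde s^2\sim\sqrt{\varepsilon/2}$ uniformly, and so $\Theta\sim(2\varepsilon)^{1/4}$. The complement has probability at most $2\varepsilon^{1/3}=o(\varepsilon^{1/4})$. Equation (S3) gives the first asymptotic.

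### S2.2 The best sign detector

Put $\eta=\varepsilon^{1/3}$.

*Upper bound.* Since $\vartheta(y)\sim1-y$ as $y\uparrow1$, the solution of (3) reaches $1$ at a finite point $x_0$. Changing variables gives
$$\int_0^\infty\vartheta(F)\,dx=\tfrac12\gamma^{2/3},\qquad \int_0^\infty(F')^2dx=2\gamma^{4/3}.$$
Take $H(t)=\tilde H(t)=F(t/\eta)$, so that $\varepsilon\|h\|^2=2\gamma^{4/3}\eta^2$. Consider the edges in $[-\eta x_0,\eta x_0]$.

* With no edge, (S2) gives $\Theta\sim2\gamma^{2/3}\eta$.
* With one edge, at distance $\eta x$ from the present, $\Theta\to\vartheta(F(x))$. By dominated convergence, the two sides together contribute $(1+o(1))\gamma^{2/3}\eta$ to $\mathbb E\Theta$.
* Two or more edges occur with probability $O(\eta^2)$.

Thus $\mathbb E\Theta\sim3\gamma^{2/3}\eta$.

*Lower bound.* Take any sequence $\varepsilon\to0$ and filters with $\delta=O(\eta)$. By (S3), $\mathbb E\varphi=O(\eta)$. Equation (2) then gives $H(t_2)/H(t_1)\to1$ in probability.

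The pair $(t_1,t_2)$ has a positive density on $\{0<t_1<t_2\}$. Hence $H(t)/H(u)\to1$ in probability for independent exponential $t$ and $u$. By Fubini's theorem, we can choose $u=u(\varepsilon)$ and divide $h$ by $H(u)$ so that $H\to1$ in measure on bounded intervals. This rescaling leaves $s$ unchanged.

Let $n=\sqrt\varepsilon\|h\|$. Since $s\ge n/|H(t_1)|$ and $H(t_1)\to1$ in probability, $n=O(\eta)$. The functions $F_\varepsilon(x)=H(\eta x)$ vanish at $0$ and satisfy $\|F_\varepsilon'\|=n/\eta$. Along a subsequence, $n/\eta\to N$ and $F_\varepsilon\to F_0$ locally uniformly, with $\|F_0'\|\le N$. Make the same reductions for $\tilde h$.

Fix $R>0$ and consider three disjoint events.

* On $\{t_1\le\eta R<\tilde t_1\}$, condition on $t_1=\eta x$. Then $H(t_2)\to1$ in probability, and
$$\Theta\ge\arctan\frac{|H(t_2)-F_\varepsilon(x)|}{|F_\varepsilon(x)|}\longrightarrow\vartheta(F_0(x)).$$
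By Fatou's lemma, this event contributes at least $\int_0^R\vartheta(F_0)-o(1)$ to $\mathbb E\Theta/\eta$.
* The event $\{\tilde t_1\le\eta R<t_1\}$ is symmetric.
* The event $\{t_1,\tilde t_1>\eta R\}$ has probability tending to one. By (S2), it contributes at least $(N^2+\tilde N^2)^{1/2}-o(1)$.

Let $R\to\infty$ and write $J=\int_0^\infty\vartheta(F_0)$. We obtain
$$\liminf\mathbb E\Theta/\eta\ge J+\tilde J+(N^2+\tilde N^2)^{1/2}.\tag{S4}$$
In particular $J<\infty$. Since $\vartheta$ is bounded away from zero outside every neighborhood of $1$, the function $F_0$ comes arbitrarily close to $1$. By Cauchy–Schwarz,
$$N\sqrt J\ge\int_0^\infty\sqrt{\vartheta(F_0)}\,|F_0'|\ge\gamma .$$
With $z=J+\tilde J$, the right side of (S4) is therefore at least
$$z+\gamma\sqrt{1/J+1/\tilde J}\ \ge\ z+2\gamma/\sqrt z\ \ge\ 3\gamma^{2/3}.$$
Equation (S3) gives the second asymptotic.

### S2.3 The best unrestricted detector

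Write $t_1=GU$ and $\tilde t_1=G(1-U)$, where $G$ has density $ge^{-g}$ and $U$ is independent and uniform on $(0,1)$. Then
$$\frac2\pi\,\mathbb E\sqrt{1/t_1+1/\tilde t_1}=\frac2\pi\,\mathbb EG^{-1/2}\int_0^1\frac{du}{\sqrt{u(1-u)}}=\sqrt\pi .\tag{S5}$$

*Upper bound.* Fix $\zeta>0$ and $R>1$. Use the windows $T_j=(1+\zeta)^{j-1}\varepsilon^{3/4}$, ending with the first $T_k\ge R$, and output $\mathrm{sign}\,\bar Y_{\hat\jmath}$. The bound in Lemma 2 is $O(L^{3/2}\varepsilon^{3/4})$, and $\mathbb P[j_*=0]\le\varepsilon^{3/4}$. At a cost of $o(\sqrt\varepsilon)$, we may therefore assume $j_*\ge1$ and replace $\hat\jmath$ by $j_*$ on both sides.

The mean $\bar Y_{j_*}$ equals $\mu$ plus Gaussian noise. The noise variance is at most $\varepsilon^{1/4}$ and at most $(1+\zeta)\varepsilon/(t_1\wedge R)$. By (G1) and (S2),
$$\limsup\frac{\delta_\infty}{\sqrt\varepsilon}\le\frac2\pi\sqrt{1+\zeta}\ \mathbb E\sqrt{\frac1{t_1\wedge R}+\frac1{\tilde t_1\wedge R}} .$$
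Let $\zeta\to0$ and $R\to\infty$, and apply (S5).

*Lower bound.* It suffices to consider pairs with $\delta\to0$. Condition on $\omega$ and $\tilde\omega$. Let $X$ and $\tilde X$ be the mean inputs over $(-t_1,0)$ and $(0,\tilde t_1)$, scaled to unit variance. Their correlation is $\cos\Theta$, with $\Theta$ given by (S2) for $s^2=\varepsilon/t_1$ and $\tilde s^2=\varepsilon/\tilde t_1$.

The remaining past data consist of a Brownian bridge and the input before $-t_1$. These data, their future counterparts, and the pair $(X,\tilde X)$ are mutually independent. Given $(X,\tilde X)$, the two detector outputs are thus independent bits with success probabilities $f(X)$ and $g(\tilde X)$. Let $\ell$ be their probability of disagreement given $\omega,\tilde\omega$, and put $p_\omega=\mathbb Ef(X)=\mathbb P[\mathcal A\mid\omega]$.

Let $n$ be the least even integer with $n\Theta\ge\pi/2$. For independent standard Gaussians $Z_1,Z_2$, set $X_i=Z_1\cos i\Theta+Z_2\sin i\Theta$. Draw conditionally independent bits $b_0,\dots,b_n$, with success probabilities $f(X_i)$ for even $i$ and $g(X_i)$ for odd $i$. Consecutive bits disagree with probability $\ell$. The union bound and (G4) give
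$$n\ell\ge\mathbb P[b_0\ne b_n]\ge2p_\omega(1-p_\omega)(1-|\cos n\Theta|).$$
Since $n\le\pi/(2\Theta)+2$ and $|\cos n\Theta|\le2\Theta$,
$$\delta\ge\mathbb E\left[\frac{p_\omega(1-p_\omega)}{p(1-p)}\cdot\frac{2\Theta\,(1-2\Theta)_+}{\pi+4\Theta}\right].$$

The event $\mathcal B$ is independent of $\omega$, so $\mathbb E|p_\omega-p|\le\mathbb P[\mathcal A\triangle\mathcal B]=2p(1-p)\delta$. The first ratio therefore tends to $1$ in probability. Also $\Theta/\sqrt\varepsilon\to(1/t_1+1/\tilde t_1)^{1/2}$. Fatou's lemma and (S5) give $\liminf\delta/\sqrt\varepsilon\ge\sqrt\pi$. ∎

## S3 Filters learned from covariances: proof of Theorem 2

Normalize $\|h\|=1$. Put $m=m(h)$ and $Q(u)=\int_u^\infty h(t)e^{-(t-u)}dt$. The OU stimulus can be written as $S(-t)=\mu e^{-t}+\sqrt2\int_0^te^{-(t-u)}dW_u$, with $W$ a Brownian motion independent of $\mu$. Hence $Y(h)$ equals $m\mu$ plus independent Gaussian noise of variance $\varepsilon+2\|Q\|^2$.

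Young's inequality gives $\|Q\|\le1$, and $Q'=Q-h$. Thus $m^2=Q(0)^2\le2\|Q\|\|Q'\|\le4\|Q\|$. The standard error $s$ for the OU stimulus satisfies
$$s^2=\frac{\varepsilon+2\|Q\|^2}{m^2}\ge\frac\varepsilon{m^2}+\frac{m^2}8\ge\sqrt{\varepsilon/2}.\tag{S6}$$
By (G2), Lemma 1 applies with $K=1/s$. It gives $\delta^{\rm OU}(h)\ge(s\wedge1)/32\ge c\varepsilon^{1/4}$.

For dead leaves, $\mathbb EH(t_1)^2\le\mathbb Et_1=1$. The variance of $Y(h)$ is the same for both stimuli. So if $s\le1$, (S6) also gives
$$\mathbb EH(t_1)^2\le\mathrm{Var}\,Y(h)=m^2(1+s^2)\le16s^2 .$$
In either case $\mathbb E|H(t_1)|\le4(s\wedge1)$. Apply Lemma 1 with $K=|H(t_1)|/\sqrt\varepsilon$, followed by Jensen's inequality and (S6):
$$\delta(h)\ge\frac1{16\,\big(1+4(s\wedge1)/\sqrt\varepsilon\big)}\ge\frac{c\sqrt\varepsilon}{s\wedge1}.$$
Multiplying by $\delta^{\rm OU}(h)\ge(s\wedge1)/32$ proves the product inequality.

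Finally, by (G1), the CCA sign detector has OU leakage $\frac2\pi\arccos\frac{\kappa-1}{\kappa+1}\le C\varepsilon^{1/4}$. ∎

## S4 Lower bound for threshold circuits

Normalize the filters $h_1,\dots,h_k$ to unit norm and write $s_i=s_{h_i}$. Fix $\omega$, and change $\mu$ from $x$ to $y$ while keeping all other variables fixed. A unit with filter $h_i$ changes its output with probability at most $|x-y|/s_i$. By a union bound, Lemma 1 applies with $K=M/\min_is_i$, and
$$\delta\ge\frac1{32M}\,\mathbb E\big[1\wedge\min_is_i\big].\tag{S7}$$

The density of $(t_1,t_2)$ is at least $e^{-2}$ on $(0,1)\times[1,2]$. Fix $t_2\in[1,2]$ and put $\tau_i=\frac49H_i(t_2)^2$. If $s_i\le1/2$, then (2) gives
$$\tfrac12|H_i(t_1)|\le|H_i(t_2)|\le\tfrac32|H_i(t_1)| .$$
Since $H_i(t_1)^2\le t_1$, it follows that $\tau_i\le t_1$. It also follows that $s_i\ge\sqrt\varepsilon/|H_i(t_1)|\ge\frac13\sqrt{\varepsilon/\tau_i}$. In all cases, therefore,
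$$1\wedge\min_is_i\ge\tfrac13f(t_1),\qquad f(t)=\sqrt{\frac{\varepsilon}{\max(\{\varepsilon\}\cup\{\tau_i:\tau_i\le t\})}} .$$

Let $J=\int_0^1f$. List the distinct $\tau_i$ in $(\varepsilon,1)$ as $z_1<\dots<z_n$, where $n\le k$, and set $z_0=\varepsilon$, $z_{n+1}=1$. On $(0,z_{j+1})$ we have $f\ge\sqrt{\varepsilon/z_j}$. Hence
$$z_{j+1}/\varepsilon\le(J/\varepsilon)\sqrt{z_j/\varepsilon},\qquad 0\le j\le n .$$
Iterating gives $1/\varepsilon\le(J/\varepsilon)^{2-2^{-n}}$, that is, $J\ge\varepsilon^{\alpha_n}\ge\varepsilon^{\alpha_k}$. Integrating over $t_2$ in (S7) proves the lower bound in (4). ∎

## S5 Lower bound for arbitrary readouts

Replace the filters by an orthonormal basis of their span, adding filters if necessary so that there are exactly $k$. Let $\mathbf Y\in\mathbb R^k$ collect the projections and $\mathbf H(t)\in\mathbb R^k$ the primitives. Bessel's inequality gives $|\mathbf H(t)|^2\le t$.

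Condition on the edges of age greater than $1$, and let $u_0$ be the age of the youngest of them. We work on the event $u_0\le2$, which has probability $1-e^{-1}$. Let $\Sigma\succeq\varepsilon\,\mathrm{Id}$ be the covariance of the part of $\mathbf Y$ due to white noise and to plateaus older than $u_0$. Equip $\mathbb R^k$ with the inner product $\mathbf x^\top\Sigma^{-1}\mathbf y$ and its norm $\|\cdot\|_\Sigma$. Then
$$\|\mathbf H(t)\|_\Sigma^2\le t/\varepsilon .\tag{S8}$$

### S5.1 Nested edges

For a sequence $u_1,\dots,u_i$, with $i\ge0$, put
$$\mathbf x_j=\mathbf H(u_j),\qquad r_j=\mathrm{dist}_\Sigma\big(\mathbf x_j,\ \mathrm{span}(\mathbf x_0,\dots,\mathbf x_{j-1})\big),\qquad 0\le j\le i .$$
In particular $r_0=\|\mathbf x_0\|_\Sigma$. Call the sequence *nested* if
$$0<u_{j+1}\le\varepsilon r_j^2/16\qquad(0\le j<i).$$
By (S8), a nested sequence has $u_{j+1}\le u_j/16$, so $u_1,\dots,u_i\in(0,1)$. Moreover,
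$$\|\mathbf x_l\|_\Sigma\le4^{-(l-j)}r_j\qquad(j<l\le i).\tag{S9}$$
Nestedness forces $r_0,\dots,r_{i-1}>0$. Thus $i\le k$, and $r_k=0$ when $i=k$.

**Lemma 3.** *If the edges of age less than $1$ form a nested sequence $u_1,\dots,u_i$, then every readout of $(\mathbf Y,\omega)$ satisfies the hypothesis of Lemma 1 with $K(\omega)=1+r_i$.*

*Proof.* Let $\mathbf e=\sum_{j\le i}c_j\mathbf x_j$, with $c_i=1$, be the component of $\mathbf x_i$ orthogonal to $\mathbf x_0,\dots,\mathbf x_{i-1}$. Its norm is $r_i$. For $j<i$, take the inner product of $\mathbf e$ with the $j$-th Gram–Schmidt unit vector. This inner product is zero, so (S9) gives
$$|c_j|\le\sum_{l=j+1}^i4^{-(l-j)}|c_l| .$$
It follows by induction that $|c_{i-n}|\le2^{-n-1}$ for $n\ge1$, because
$$4^{-n}+\sum_{m=1}^{n-1}4^{-m}\,2^{-(n-m)-1}=2^{-n-1}.$$
The partial sums $d_j=c_0+\dots+c_j$ therefore satisfy $|d_j|\le2^{-(i-j)}$ for $j<i$, and $d_i\ge1/2$. Summation by parts gives
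$$\mathbf e=d_i\mathbf x_i+\sum_{j<i}d_j(\mathbf x_j-\mathbf x_{j+1}).$$

For this configuration of edges,
$$\mathbf Y=\mu\,\mathbf x_i+\sum_{j<i}\nu_j(\mathbf x_j-\mathbf x_{j+1})+\Sigma^{1/2}\mathbf Z,$$
where the levels $\nu_j$ and the coordinates of $\mathbf Z$ are independent standard Gaussians. Increasing $\mu$ by $d_i$ has the same effect on $\mathbf Y$ as decreasing each $\nu_j$ by $d_j$ and adding $\Sigma^{-1/2}\mathbf e$ to $\mathbf Z$. The latter shift has squared length at most $\frac13+r_i^2$. By linearity and (G2), the Lipschitz constant is at most
$$\frac{\sqrt{1/3+r_i^2}}{d_i\sqrt{2\pi}}\le1+r_i .\qquad∎$$

### S5.2 Summing over nested configurations

Poisson configurations in $(0,1)$ with exactly $i$ points $u_1>\dots>u_i$ have density $e^{-1}$. Take $K=\infty$ on configurations that are not nested. By Lemma 3, the conditional expectation of $1/(1+K)$ is $e^{-1}\Phi_0$, where
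$$\Phi_i(u_1,\dots,u_i)=\frac1{2+r_i}+\int_0^{\varepsilon r_i^2/16}\Phi_{i+1}(u_1,\dots,u_{i+1})\,du_{i+1},\qquad \Phi_k=\frac12 .$$

We claim that $\Phi_{k-m}\ge\varepsilon^{\beta_m}/12$ on nested sequences. This holds for $m=0$, since $\beta_0=0$. Assume it for $m$, and write $i=k-m-1$ and $r=r_i$. If $r\le1$, then $\Phi_i\ge1/3$. If $r>1$, the inequality $a+b\ge(a^2b)^{1/3}$ gives
$$\Phi_i\ge\frac1{3r}+\frac{\varepsilon r^2}{16}\cdot\frac{\varepsilon^{\beta_m}}{12}\ge\left(\frac{\varepsilon^{1+\beta_m}}{1728}\right)^{1/3}=\frac{\varepsilon^{\beta_{m+1}}}{12},$$
since $\beta_{m+1}=(1+\beta_m)/3$. This proves the claim. Lemma 1 now yields
$$\delta\ge\frac{e^{-1}(1-e^{-1})}{192}\,\varepsilon^{\beta_k},$$
which is the lower bound in (5). ∎

## S6 Filter banks for the upper bounds

### S6.1 Unknown edge times

Let $k_*=\lceil\log_2\log(1/\varepsilon)\rceil$. Since $\frac12-\alpha_{k_*}\le2^{-k_*}$, we have $\varepsilon^{\alpha_{k_*}}\le e\sqrt\varepsilon\le e\,\varepsilon^{\alpha_k}$ for every $k$. It therefore suffices to treat $k\le k_*$.

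Use the window means of Section S1.2 with
$$T_j=4^{j-k}\,\varepsilon\,\rho^{\,2-2^{1-j}},\qquad \rho=\varepsilon^{\alpha_k-1}.$$
Substitution, using $1-\alpha_k=1/(2-2^{-k})$, gives
$$T_1\le\varepsilon^{\alpha_k},\qquad T_{j+1}\sigma_j=4\cdot2^{j-k}\varepsilon^{\alpha_k},\qquad \sigma_k=\varepsilon^{\alpha_k},\qquad T_k\le1 .$$
Consequently,
$$T_1+\sum_{j<k}T_{j+1}\sigma_j+\sigma_k\le6\,\varepsilon^{\alpha_k}.\tag{S10}$$
Also $\sigma_j\le\sigma_1\le2^{k-1}\varepsilon^{1/4}\le\varepsilon^{1/4}\log(1/\varepsilon)$. For $\varepsilon$ below an absolute constant, we thus have $L^3\sigma_j\le1$ and $k\varepsilon\le\varepsilon^{\alpha_k}$.

*Arbitrary readout.* Output $\mathrm{sign}\,\bar Y_{\hat\jmath}$. For $j<k$ we have $\mathbb P[j_*=j]\le T_{j+1}$. By (G1), the probability that $j_*=0$ or $\mathrm{sign}\,\bar Y_{j_*}\ne\mathrm{sign}\,\mu$ is at most the left side of (S10). Since $(L\sigma_j)^{3/2}\le\sigma_j$, Lemma 2 adds at most $C\varepsilon^{\alpha_k}$. Equation (S1) proves the upper bound in (5).

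*Threshold circuit.* Output $\mathrm{sign}\,\bar Y_j$ for the smallest $j<k$ with $|\bar Y_j|>L\sigma_j$. If there is none, output $\mathrm{sign}\,\bar Y_k$. This uses $2k-1$ threshold units.

On $\mathcal G$, any window $j\le j_*$ with $|\bar Y_j|>L\sigma_j$ has the sign of $\mu$. An error with $1\le j_*<k$ therefore requires $|\mu|\le2L\sigma_{j_*}$. An error with $j_*=k$ requires $\mathrm{sign}\,\bar Y_k\ne\mathrm{sign}\,\mu$. The error probability is at most
$$2k\varepsilon+T_1+2L\sum_{j<k}T_{j+1}\sigma_j+\sigma_k\le CL\,\varepsilon^{\alpha_k}.$$
This proves the upper bound in (4).

### S6.2 Known edge times

Fix $k$ and take $T_j=\varepsilon^{3^{-j}}$, so that $\sigma_j=\varepsilon^{\beta_j}$. Set $\sigma_0=1$. By enlarging $C_k$, we may assume $\varepsilon$ is small enough that $T_{j+1}\ge2T_j$ for all $j<k$. The $k$ window means determine the integrals of the input over the age blocks $D_1=(0,T_1]$ and $D_j=(T_{j-1},T_j]$.

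If $t_1>T_k$, output $\mathrm{sign}\,\bar Y_k$, which errs with probability at most $\varepsilon^{\beta_k}$. Otherwise let $t_1\in D_j$. Let $i\ge j$ be the first index for which $D_i$ does not contain exactly one edge, with $i=k+1$ if there is none.

*Case 1: $i=k+1$, or $D_i$ contains at least two edges.* Output $\mathrm{sign}\,\bar Y_{j-1}$, or $\mathrm{sign}\,\bar Y_1$ if $j=1$. The conditional error probability is at most $\sigma_{j-1}=\varepsilon^{\beta_{j-1}}$.

This configuration has probability at most $T_j\cdots T_k$ if $i=k+1$, and at most $T_j\cdots T_{i-1}T_i^2$ otherwise. Since $T_i\le T_{i+1}\cdots T_k$, both are bounded by
$$T_j\cdots T_k=\varepsilon^{\beta_k-\beta_{j-1}}.$$
Each pair $(j,i)$ thus contributes at most $\varepsilon^{\beta_k}$ to the error probability.

*Case 2: $D_i$ contains no edge.* Then $j<i\le k$. The mean over $D_i$ estimates the level there with standard error at most $\sigma_j$.

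For $j\le l<i$, let $y_l$ be the distance from the younger end of $D_l$ to its edge. The integral over $D_l$ equals $y_l$ times the younger level, plus $(|D_l|-y_l)$ times the older level, plus noise of standard deviation at most $T_l\sigma_j$. Solve for the younger level successively for $l=i-1,\dots,j$. Each step turns a standard error $s$ into at most $(s+\sigma_j)T_l/y_l$. The result is $\mu$ plus independent centered Gaussian noise of standard deviation
$$s\le k\,\sigma_j\prod_{l=j}^{i-1}\frac{T_l}{y_l}.$$

Output its sign. With $\theta=2\beta_k<1$, the conditional error probability is at most $s\wedge1\le s^\theta$. On this event, the positions $y_l\in(0,T_l)$ have joint density at most $1$. The contribution to the error probability is therefore at most
$$(k\sigma_j)^\theta\prod_{l=j}^{i-1}\frac{T_l}{1-\theta}\le C_k\,\sigma_j^\theta\,T_j\le C_k(\sigma_jT_j)^\theta\le C_k\,\varepsilon^{\beta_k},$$
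where the last step uses $\sigma_jT_j=\sqrt{\varepsilon T_j}\le\sqrt\varepsilon$.

Summing over the finitely many pairs $(j,i)$ and applying (S1) proves (6). This completes the proof of Theorem 3. ∎
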